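# Nearly Linear Scaling Quantum Algorithms for the Fermi Operator of Block-Encoded Metallic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop quantum algorithms for independent electrons at any inverse temperature $1\le\beta\le\infty$. The $N\times N$ Hamiltonian $H$ is measured from the chemical potential, satisfies $\|H\|\le1$, and is accessed through a block encoding. Given a bound $W\ge\operatorname{Tr}[\tanh(\beta H/2)/H]$, we prepare the many-electron state with $\tilde O(W)$ queries and gates. The total grand potential is obtained to absolute error $\epsilon$ at cost $\tilde O(W+N/\epsilon)$. With random access to a quantum register, all $N$ site densities are obtained to error $\epsilon$ at cost $\tilde O(W/\epsilon)$. A bounded density of states gives $W=O(N\ln2\beta)$. For every Hamiltonian and most chemical potentials one can take $W=O(N\ln N)$, even at zero temperature. For state preparation at constant error, the worst-case number of queries is $\Theta(W)$.

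## I. Introduction

The density, the energy and the many-electron state of an effective one-particle model are all determined by its Fermi operator. For insulators, the locality of this operator leads to algorithms whose cost is proportional to the size $N$ of the system. In a metal that locality is lost on cooling. The prefactor of linear scaling methods then grows as a power of $\beta$ [1,2], while exact selected inversion takes $O(N^2)$ operations in three dimensions with conventional matrix multiplication [2,3].

Lin, Lu, Car and E [4] showed that temperature enters only logarithmically when cost is measured in matrix products. They collected the Matsubara poles into about $\ln\beta$ dyadic groups of comparable cost. They left open the count of elementary operations. One would like every energy scale to cost about $N$ operations, which would give linear scaling for metals at all temperatures.

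Existing quantum algorithms do not achieve this in general. A general Slater determinant is prepared with $O(N^2)$ gates once its orbitals have been computed [5]. A recent protocol with polylogarithmic evolution time assumes a gap at the Fermi energy [6]. Algorithms for entries of the Fermi operator have a cost polynomial in $\beta$ [7,8]. In particular, a polynomial filter followed by amplitude estimation gives the density at cost $\tilde O(N\beta/\epsilon)$. Variable-time methods [9,10] exploit the fact that most levels are far from the Fermi energy. However, they pay the root mean square of the times needed to resolve the levels, which is of order $\sqrt\beta$ in a metal.

We show that one can pay the *mean* of these times, which is of order $\ln\beta$. We start from a completely filled band and store each electron in its own register. Resolving an energy shell of width $r$ takes about $1/r$ steps per electron. If the density of states is bounded, the exclusion principle allows only $O(Nr)$ electrons into that shell. After these have been coherently sorted out from the others, the shell costs $\tilde O(N)$ operations, whatever its width.

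We take the dyadic viewpoint from [4] and temperature doubling from recursive purification [11]. Nested energy tests appear in [9], and antisymmetrization by sorting in [12]. A filled band has been used to estimate determinants [13]. The density is extracted by quantum gradient estimation [14,15], which was applied to expectation values in [16]. The new step is to bound the total work by the exclusion principle.

Section II gives the representation and Section III the algorithms. Section IV treats three classes of models. The Appendix proves that the number of queries is optimal.

## II. Dyadic representation of the Fermi operator

Let $H$ be Hermitian of order $N$, with eigenvalues $E_j$, where $N\ge4$ is a power of two. We put the chemical potential at zero and choose units with $\|H\|\le1$. Thus $\beta\ge1$ plays the role of $\beta\Delta\epsilon$ in [4]. Omitting spin, the Fermi operator and the grand potential are

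$$
\rho=f(\beta H),\qquad \Omega=\beta^{-1}\operatorname{Tr}\varphi(\beta H),
$$

where $\varphi(x)=-\ln(1+e^{-x})$ and $f(x)=\varphi'(x)=(1+e^x)^{-1}$. The many-electron state is

$$
\sigma\propto\exp\Big(-\beta\sum_{a,b}H_{ab}c_a^\dagger c_b\Big).
$$

At $\beta=\infty$ we take limits and assume that zero is not an eigenvalue.

The Matsubara representation is

$$
\rho=\frac12-\frac2\beta\operatorname{Re}\sum_{l\ge1}(H-i\omega_l)^{-1},\qquad \omega_l=\frac{(2l-1)\pi}\beta .
$$

Our measure of cost is the total squared size of its Green's functions:

$$
W_\beta=\frac4\beta\sum_{l\ge1}\operatorname{Tr}\frac1{H^2+\omega_l^2}
=\sum_j\frac{\tanh(\beta E_j/2)}{E_j}.\tag{1}
$$

This increases with $\beta$ to $W_\infty=\sum_j|E_j|^{-1}$. Each summand lies between $(|E_j|+2/\beta)^{-1}$ and $\min(\beta/2,|E_j|^{-1})$. Let $n(r)$ count the eigenvalues in $[-r,r]$. Every $W\ge W_\beta$ then satisfies

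$$
W\ge N/3,\qquad n(r)\le W(r+2/\beta).\tag{2}
$$

**Lemma 1.**

(i) If $\beta<\infty$ and $n(r)\le\kappa Nr$ for all $r\ge1/\beta$, then $W_\beta\le\kappa N(3+2\log_2\beta)$.

(ii) Suppose that $H$ is random and that the expected number of eigenvalues in every interval $I$ is at most $\kappa N|I|$. For $0<p<1$, with probability at least $1-p$,

$$
W_\infty\le\frac{4\kappa N}p\ln\frac{4\kappa N}p.\tag{3}
$$

*Proof.* In (i), the levels with $|E|\le1/\beta$ contribute at most $\kappa N/2$. Each of the remaining $\lceil\log_2\beta\rceil$ dyadic ranges contributes at most $2\kappa N$.

In (ii), put $r=p/(4\kappa N)$. The probability of an eigenvalue in $[-r,r]$ is at most $p/2$. The expectation of $\sum_{|E_j|>r}|E_j|^{-1}$ is at most $2\kappa N\ln(1/r)$. Markov's inequality completes the proof. ∎

Part (ii) applies with $\kappa=1$ to $H=H_0-\mu$, where $H_0$ is any fixed Hermitian matrix of norm at most $1/2$ and $\mu$ is uniform in $[-1/2,1/2]$. Hence (3) holds for **every** such Hamiltonian, outside a set of chemical potentials of measure $p$.

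We next separate the energy scales. The pole groups of [4] have algebraic tails on the real axis. We need exponential tails, and obtain them by taking differences between successive temperatures. Set

$$
\theta(x)=\arctan e^{x/2},\qquad\text{so that}\qquad \cos^2\theta(x)=f(x).
$$

For finite $\beta$, let $n_0=\lceil\log_2\beta\rceil$ and $b_n=2^{n-n_0}\beta$. Telescoping gives

$$
\theta(\beta H)=\theta(b_0H)+\sum_{n=0}^{n_0-1}\Theta(b_nH),\tag{4}
$$

$$
\Omega=\frac{\operatorname{Tr}\varphi(b_0H)}{b_0}+\sum_{n=0}^{n_0-1}\frac{\operatorname{Tr}\Phi(b_nH)}{b_n},
\qquad
\rho=\varphi'(b_0H)+\sum_{n=0}^{n_0-1}\Phi'(b_nH),\tag{5}
$$

where

$$
\Theta(x)=\theta(2x)-\theta(x),\qquad
\Phi(x)=\tfrac12\varphi(2x)-\varphi(x)=\tfrac12\ln(1+\operatorname{sech}x).
$$

Call a pair $(F,b)$ with $1/2\le b\le\beta$ a *shell* if $F$ is real on the real axis, is analytic near the rectangle

$$
\mathcal R_b=\{|\operatorname{Re}x|\le2b+1,\ |\operatorname{Im}x|\le1\},
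$$

and satisfies there, with an absolute constant $C$,

$$
|F(x)|\le Ce^{-|\operatorname{Re}x|/2}.\tag{6}
$$

Both $\Theta$ and $\Phi$ are analytic for $|\operatorname{Im}x|<\pi/2$ and obey (6). For $\Theta$ this follows from $\theta'(x)=\frac14\operatorname{sech}(x/2)$. The pairs $(\theta,b_0)$ and $(\varphi,b_0)$ are also shells, because $b_0\le1$ keeps their rectangles bounded. Each of the representations therefore involves $n_0+1$ shells.

## III. Quantum calculation and error analysis

### A. Model and results

A *block encoding* of $H$ is a unitary $U$ with $\langle0|U|0\rangle=H$, where $|0\rangle$ is a state of polylogarithmically many auxiliary qubits. We assume $U=U^\dagger$, which can be arranged with one more qubit and two calls. A *query* is a controlled application of $U$. A *gate* acts on one or two qubits. A *read* is the random-access operation

$$
|a,y\rangle|k_1,\dots,k_N\rangle\mapsto|a,y\oplus k_a\rangle|k_1,\dots,k_N\rangle .
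$$

If $H$ has at most $s$ nonzero entries per row, each of modulus at most $1/s$, a query requires $O(1)$ evaluations of their positions and values, and polylogarithmically many gates [17, Lemma 48].

Throughout, $0<\epsilon,\delta\le1/10$, and $\tilde O$ hides powers of $\ln(W/\epsilon\delta)$.

**Theorem 1.** Let $1\le\beta\le\infty$. Given a block encoding of $H$ and a number $W\ge W_\beta$, the following can be done on $\tilde O(N)$ qubits.

(a) The state $\sigma$, in the Jordan–Wigner representation, can be prepared to trace distance $\delta$ with $\tilde O(W)$ queries and gates.

(b) The grand potential $\Omega$ can be estimated to absolute error $\epsilon$ with $\tilde O(W+N/\epsilon)$ queries and gates.

(c) All $N$ densities $\rho_{aa}$ can be estimated simultaneously to error $\epsilon$ with $\tilde O(W/\epsilon)$ queries, gates and reads.

In (b) and (c), the probability of failure is at most $\delta$.

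The error in (b) refers to the whole system and is not divided by $N$. At zero temperature, measuring the state in (a) gives the exact number of electrons with probability at least $1-\delta$. Apart from the queries, the circuits depend only on the size and accuracy parameters, $\beta$ and $W$. No orbitals are computed beforehand.

**Theorem 2.**

(a) If gates are not counted, $\lceil4W/\delta^2\rceil$ queries suffice for the task in Theorem 1(a).

(b) Fix any spectrum in $[-1,1]$ that is symmetric about zero, and put $W'=\sum_{|E_j|\ge1/\beta}|E_j|^{-1}$. An algorithm that works for all block encodings of all Hamiltonians with this spectrum needs at least $W'/128$ queries for Theorem 1(a), and at least $W'/(640\epsilon)$ for Theorem 1(c).

We have $W'\ge W_\beta$ whenever no level lies in $(-1/\beta,1/\beta)$, and in particular at zero temperature. As another example, take the equally spaced levels $\pm2j/N$, $1\le j\le N/2$, with $4\le\beta\le N/2$. Both $W'$ and $W_\beta$ are then of order $N\ln\beta$. For this metallic spectrum, state preparation at constant error takes exactly $\Theta(N\ln\beta)$ queries.

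We prove Theorem 1 below and Theorem 2 in the Appendix.

An error is *negligible* if it can be made smaller than any prescribed fixed power of $\epsilon\delta/W$ within the stated cost. Our circuits contain polynomially many operations, so negligible errors may be added.

We may assume $\beta=\tilde O(W)$. Indeed, let $\gamma$ be negligible and suppose $\beta>\beta_*=4W\ln(N/\gamma)$. By (2), all $|E_j|\ge1/(2W)$. At both $\beta$ and $\beta_*$, the quantities $\sigma,\rho,\Omega$ are then within $\gamma$ of their zero temperature values. We can therefore replace $\beta$ by $\beta_*$.

### B. The cost of one shell

We use three standard tools.

1. Let $A$ be Hermitian and block encoded, and let $P$ be a real polynomial of degree $d$, bounded by a constant on $[-1,1]$. Let $Z$ be the identity or a Pauli matrix on an extra qubit. Then $e^{iP(A)\otimes Z}$, or its controlled version, can be applied with negligible error using $\tilde O(d)$ queries and gates [17, Theorems 56 and 58].

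2. For $0<r\le1$, there is a real polynomial of degree $O(r^{-1}\ln(1/\gamma))$, bounded by one on $[-1,1]$, that is within $\gamma$ of one for $|y|\le r/2$ and within $\gamma$ of zero for $r\le|y|\le1$ [17, Lemma 29].

3. A comparator network sorts $M$ registers reversibly with $\tilde O(M)$ gates, keeping a record of its swaps. The antisymmetrized state of $M$ given distinct basis states can be prepared at the same cost [12].

Each particle has an orbital register $\mathbb C^N$ and one *label* qubit. We write $Y$ for the Pauli matrix $\sigma_y$.

**Proposition 1.** Let $(F,b)$ be a shell, $|t|\le1$ and $Z\in\{I,Y\}$. Let $H'$ be Hermitian with $\|H'-H\|\le1/b$, and suppose that $H'/2$ is block encoded. Put

$$
u=\exp\big(itF(bH')\otimes Z\big).
$$

Then $u^{\otimes M}$ can be applied to any antisymmetric state of $M\le N$ particles, with negligible error, using

$$
\tilde O\big(\min(W,Nb)\big)
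$$

queries and gates. The workspace is returned to its initial state, and the queries can be arranged in $\tilde O(b)$ parallel rounds. The same holds for the controlled operation.

*Proof.* **Single-particle operations.** The function $F(2by)$ is analytic and bounded in the Bernstein ellipse of parameter $1+1/(2b)$. Its Chebyshev series reaches error $\gamma$ at degree $O(b\ln(b/\gamma))$. By tool 1, one application of $u$ costs $\tilde O(b)$.

Choose $\ell=2\ln(C/\gamma)\ge1$. Define $u^\circ$ by replacing $F(x)$ with zero for $|x|>\ell$. By (6), $\|u-u^\circ\|\le\gamma$. If $\ell/b>1$, we apply $u$ to every particle at total cost $\tilde O(M)$ and are done. Assume from now on that $\ell/b\le1$.

Take the polynomial of tool 2 at $y=E/2$, multiply it by $\pi/2$, and change it by $O(\gamma)$. This gives a function $\tau_r(E)$ equal to $\pi/2$ for $|E|\le r$ and to zero for $|E|\ge2r$. The *test of radius $r$* applies $\exp(-i\tau_r(H')\otimes Y)$ to an orbital and a fresh flag qubit. It raises the flag with certainty if $|E|\le r$, and never if $|E|\ge2r$. In between it may create a superposition. It can be implemented with negligible error at cost $\tilde O(1/r)$.

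**The circuit.** Let $r_k=2^{-k}$, and let $J$ be the largest integer with $r_J\ge\ell/b$. Put

$$
m_{-1}=M,\qquad m_k=\min\big(M,\lfloor10Wr_k\rfloor\big)\quad(0\le k\le J).
$$

For $k=0,\dots,J$, apply the test of radius $r_k$ to the first $m_{k-1}$ particles, and then sort these particles so that the flagged ones come first. Next apply $u^\circ$ to the first $m_J$ particles. Finally undo all sorts and tests in reverse order. No measurement is made.

**Correctness.** First suppose that the tests and $u^\circ$ are exact. Choose a product basis of eigenvectors of $H'$ and of $Z$. An antisymmetric state is a linear combination of tensor products of *distinct* vectors of this basis. It suffices to consider one such product. During the circuit it becomes a superposition of branches, indexed by the flags. In every branch the registers hold a permutation of the original vectors.

Since $r_k\ge1/b\ge1/\beta$, Weyl's inequality and (2) bound the number of eigenvalues of $H'$ in $[-2r_k,2r_k]$ by

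$$
n(3r_k)\le5Wr_k .
$$

Each orbital occurs at most twice, once for each label. Hence at most $m_k$ particles are flagged at step $k$, in every branch.

It follows by induction that, after step $k$, every particle with $|E|\le r_k$ lies in the first $m_k$ registers. Such a particle was among the first $m_{k-1}$, was flagged with certainty, and was therefore moved to the front.

After step $J$, the first $m_J$ registers thus contain every particle on which $u^\circ$ acts nontrivially. All branches acquire the same phase, namely the eigenvalue of $(u^\circ)^{\otimes M}$ on the original product. Undoing the sorts and tests restores that product and clears the workspace exactly. By linearity, the ideal circuit acts as $(u^\circ)^{\otimes M}$ on antisymmetric states. Replacing the ideal operations by their implementations adds a negligible error.

**Cost.** Step zero costs $\tilde O(M)$. Step $k\ge1$ costs $\tilde O(m_{k-1}/r_k)$, and

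$$
m_{k-1}/r_k\le\min(20W,Nb).
$$

Since $r_J<2\ell/b$, the central operation costs $\tilde O(m_Jb)$, where

$$
m_Jb\le\min(20\ell W,Nb).
$$

There are $O(\ln 2b)$ steps. Within each step the particles are processed in parallel, which gives $\tilde O(b)$ rounds in total. For the controlled version, only the central operation needs a control. ∎

### C. The state, the grand potential and the density

Let $\xi$ be the antisymmetric state of $N$ particles that fill all $N$ orbitals with label zero. It is prepared by tool 3. It does not depend on $H$, and for every orbital unitary $v$,

$$
v^{\otimes N}\xi=(\det v)\,\xi.\tag{7}
$$

*Proof of Theorem 1(a).* Apply $\exp(-i\theta(\beta H)\otimes Y)$ to each particle of $\xi$. By (4), this takes $n_0+1$ applications of Proposition 1. Let $c_j^\dagger$ and $d_j^\dagger$ create the $j$th eigenorbital with labels zero and one, respectively. Up to a phase, the result is

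$$
\prod_j\Big(\sqrt{f(\beta E_j)}\,c_j^\dagger+\sqrt{1-f(\beta E_j)}\,d_j^\dagger\Big)|\mathrm{vac}\rangle.\tag{8}
$$

Its restriction to the modes with label zero is $\sigma$.

It remains to pass to occupation numbers. Order the $2N$ basis modes with label zero first. Sort the particles, multiplying by $-1$ at each swap. The record of swaps depends only on the initial relative order of the particles, and not on the occupied set. By antisymmetry, the record therefore factors out and can be discarded.

We are left with a superposition of sorted lists. A sorted list and its occupation string can each be computed from the other with $\tilde O(N)$ gates, by sorting and a linear scan. Compute the string and use it to erase the list. Discarding the last $N$ qubits leaves $\sigma$. ∎

By (7), Proposition 1 with $Z=I$ multiplies $\xi$ by

$$
\exp\big(it\operatorname{Tr}F(bH')\big),\qquad |t|\le1.\tag{9}
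$$

Larger values of $|t|$ are obtained with $\lceil|t|\rceil$ repetitions.

*Proof of Theorem 1(b).* By (5) and (9), the controlled phase $e^{is\Omega}$, for $s>0$, costs

$$
\sum_{\text{shells}}\lceil s/b\rceil\,\tilde O\big(\min(W,Nb)\big)=\tilde O(W+sN).
$$

Since $|\Omega|\le2N$, phase estimation needs only the values $s=2^j/(4N)$ up to $O(1/\epsilon)$. Take the median of $O(\ln(1/\delta))$ runs. ∎

*Proof of Theorem 1(c).* Choose a power of two $Q$ with $2/\epsilon\le Q<4/\epsilon$. Prepare $N$ registers $k_a\in\{0,\dots,Q-1\}$ in uniform superposition, and write

$$
X=\frac1{2Q}\operatorname{diag}(k_1,\dots,k_N),\qquad \|X\|\le\frac12 .
$$

We will apply the phase

$$
\exp\big(2\pi iQ\operatorname{Tr}X\rho\big)=\prod_a\exp\big(2\pi i\,k_a\rho_{aa}/2\big).\tag{10}
$$

For each shell $(F,b)$ in (5), put $g(z)=\operatorname{Tr}F(bH+zX)$. Then $g'(0)=\operatorname{Tr}XF'(bH)$, so these derivatives sum to $\operatorname{Tr}X\rho$.

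The boundary of $\mathcal R_b$ is at distance at least one from the spectrum of $bH$. For complex $|z|\le1$, the resolvent of $bH+zX$ therefore has norm at most two on this boundary. Cauchy's formula shows that $g$ is analytic and $|g|\le B=O(Nb)$ on the unit disk, uniformly in $X$.

Use the central difference formula with

$$
z_j=\frac j{2\nu},\qquad
a_j=\frac{2\nu(-1)^{j-1}(\nu!)^2}{j\,(\nu-j)!\,(\nu+j)!},\qquad 0<|j|\le\nu .
$$

It gives the exact derivative at zero of every polynomial of degree at most $2\nu$, and $|a_j|\le2\nu$. The Taylor remainder of $g$ beyond that degree is at most $B4^{-\nu}$ for $|z|\le1/2$. Hence

$$
\Big|g'(0)-\sum_ja_jg(z_j)\Big|\le4\nu^2B\,4^{-\nu}.
$$

With $\nu=\tilde O(1)$, this error is negligible even after multiplication by $Q$.

Thus (10) is, up to negligible error, a product of $\tilde O(Q)$ phases of the form (9), with

$$
H'=H+z_jX/b,\qquad \|H'-H\|\le\frac1{4b}\le\frac12 .
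$$

To block encode the diagonal perturbation, read $k_a$ at the particle's position $a$, rotate an auxiliary qubit, and undo the read. Averaging this encoding with $U$ encodes $H'/2$, using $O(1)$ queries and reads. The values $k_a$ are never changed, and Proposition 1 holds uniformly in them. It therefore applies to their superposition. The total cost is $\tilde O(QW)$.

After (10), the registers are in a product of phase estimation states. An inverse Fourier transform and a measurement give $\rho_{aa}/2$ modulo one to within $1/Q$, with probability at least $8/\pi^2$ for each $a$. Choose the representative in $[-1/4,3/4)$ and double it. Coordinatewise medians of $O(\ln(N/\delta))$ runs give the result. ∎

### D. Circuits without oracles or random access

For the density, measured as in [4] by a normalized $L^1$ error, both kinds of special access can be removed.

**Corollary 1.** Let $H$ be given explicitly, with at most $s=O(1)$ nonzero entries per row, each of modulus at most $1/s$. Suppose that $n(r)\le\kappa Nr$ for all $r\ge\epsilon$, with a known constant $\kappa$. For every $1\le\beta\le\infty$, a circuit of $\tilde O(N/\epsilon)$ ordinary gates returns numbers $\hat\rho_a$ that, with probability at least $1-\delta$, satisfy

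$$
\frac1N\sum_a|\hat\rho_a-\rho_{aa}|=O(\epsilon).
$$

*Proof.* Put $\beta'=\min(\beta,1/\epsilon)$. Summing over dyadic ranges gives

$$
\operatorname{Tr}|f(\beta H)-f(\beta'H)|\le\sum_je^{-|E_j|/\epsilon}=O(\kappa N\epsilon).
$$

It therefore suffices to work at $\beta'$, where Lemma 1 allows $W=O(N\ln(1/\epsilon))$.

Run the $\tilde O(1/\epsilon)$ factors of (10) in parallel, each on its own copy of $\xi$. This is allowed because they only read the registers $k_a$. There are $\tilde O(N/\epsilon)$ accesses to these registers and to the table of $H$, arranged in $\tilde O(\beta')$ rounds.

A round of $q$ accesses to a table of length $O(N)$ takes $\tilde O(q+N)$ gates [18]. One sorts the requests together with the table entries, copies the answers along the sorted list, and reverses the sort. The total is $\tilde O(N/\epsilon+N\beta')=\tilde O(N/\epsilon)$. ∎

## IV. Examples

### A. Models with large spectral width

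A fine discretization has many more basis functions than electrons, and a wide spectrum. For the ground state, both effects can be confined to logarithms.

**Proposition 2.** Let $H=T+V$ have no zero eigenvalue, and drop the condition $\|H\|\le1$. Suppose that $T$ is diagonal, with entries in $[0,\Delta]$ computable with polylogarithmically many gates, and that $V$ is block encoded with $\|V\|\le1$. Suppose we are given the list of the $M\ge1$ basis states with $T\le32$, and a bound $W_1\ge\sum_{|E_j|\le1}|E_j|^{-1}$. Then the ground state can be prepared in first quantization, to error $\delta$, with $\tilde O(M+W_1)$ queries and gates. Here $\tilde O$ also hides powers of $\ln N$ and $\ln(2+\Delta)$.

*Proof.* Interaction picture simulation [19] implements $e^{-i\tau H}$ at cost $\tilde O(1+|\tau|)$. Consider

$$
\operatorname{erf}(sE)=\frac2\pi\int_0^\infty e^{-\tau^2/4s^2}\sin(\tau E)\,\frac{d\tau}\tau .
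$$

For $1\le s=\tilde O(1)$ and $|E|\le\Delta+2$, the integral can be restricted, with negligible error, to an interval of length $\tilde O(1)$ in $\ln\tau$ on which $\tau=\tilde O(1)$. A uniform superposition over a fine grid in $\ln\tau$ therefore block encodes such error functions of $H$. Both the cost and the normalization are $\tilde O(1)$.

In particular, we can encode $\psi(H)$ with negligible error, where $0\le\psi\le1$, $\psi=0$ on $(-\infty,0]$, and $\psi=1$ on $[1,\infty)$. Let $\Pi$ project onto the listed states. Since $H\ge-1$,

$$
\|(1-\psi(H))T\|\le2,\qquad\text{and so}\qquad \|(1-\psi(H))(1-\Pi)\|\le\tfrac1{16}.
$$

Hence $D=\psi(H)(1-\Pi)\psi(H)$ is within $1/8$ of $1-\Pi$, and its spectrum is within $1/8$ of $\{0,1\}$. Its spectral projection $\Pi'$ onto eigenvalues below $1/2$ satisfies $\|\Pi'-\Pi\|\le1/4$. Thus $\Pi'$ has rank $M$. Its range contains every occupied orbital, because $D$ annihilates those orbitals.

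The gap of $D$ and the nonzero singular values of $\Pi'\Pi$ are bounded below by constants. Singular value transformation [17] therefore implements $\Pi'$, and then the polar isometry of $\Pi'\Pi$, at cost $\tilde O(1)$. Fill the $M$ listed states and apply this isometry to each particle. The range of $\Pi'$ is now filled.

Finally, use the encoded matrix $\hat H=\operatorname{erf}(H)/A$, where $A=\tilde O(1)$. It has the same occupied orbitals as $H$. Its counting function is at most $2AW_1r$ for $r\le r_*=1/(2A)$. In Proposition 1, start the tests at radius $r_*/3$ instead of one. The proof then uses only this range of the counting bound and gives cost $\tilde O(M+W_1)$.

Apply the rotation (4) for $\hat H$ at a sufficiently large $\beta=\tilde O(1+W_1)$. Up to negligible error, the occupied orbitals keep label zero and their complement in the range of $\Pi'$ receives label one. After the labels are measured, the state is a product of the two Slater determinants. Keep the particles with label zero. ∎

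For plane waves and a bounded local potential, $M$ is proportional to the volume and does not grow with the cutoff. A query consists of quantum Fourier transforms and evaluations of the potential.

### B. Periodic and quasiperiodic tight-binding models

Consider a bounded finite-range model in any fixed dimension whose matrix elements can be computed from the site indices with polylogarithmically many gates. Examples include crystals, crystals with a fixed number of local defects, and incommensurate cosine potentials. A query is then an ordinary small circuit.

By the remark after Lemma 1, outside a set of chemical potentials of measure $p$, the zero temperature state and the exact electron number require $\tilde O(N/p)$ gates. The total energy, to absolute error $\epsilon$, requires $\tilde O(N/p+N/\epsilon)$ gates. Neither random access nor translation invariance is used.

### C. Disordered Anderson model

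Suppose that the on-site energies are independent, with probability densities bounded by $\kappa$ in our units. Wegner's estimate [20, Eq. (2.4)] bounds the expected number of eigenvalues in an interval $I$ by $\kappa N|I|$. Lemma 1(ii) thus applies at every fixed chemical potential and in every dimension, whether the states are localized or extended.

For fixed $\kappa$ and $p$, with probability at least $1-p$ over the disorder, the three tasks of Theorem 1 cost $\tilde O(N)$, $\tilde O(N/\epsilon)$ and $\tilde O(N/\epsilon)$ for all $1\le\beta\le\infty$. Here a query needs coherent access to the table of on-site energies.

## V. Conclusion

On a quantum computer with access to a block encoding, each dyadic energy scale of a metal with bounded density of states costs $\tilde O(N)$ elementary operations. The Matsubara sum (1) measures the total cost, and in the worst case it determines the query complexity of state preparation up to a constant.

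The results concern a fixed one-particle Hamiltonian and do not include self-consistency. Numerical outputs cost a factor $1/\epsilon$. The lower bounds apply to block-encoding queries, and we prove no classical lower bound. Whether the ground state for an arbitrary tabulated three-dimensional potential can be prepared with $\tilde O(N)$ gates, without random access, remains open.

## Appendix: Pole expansion and the optimal number of queries

*Proof of Theorem 2(a).* We use the catalyst method of [21,22], with a catalyst supplied by the Matsubara poles. The partial fraction expansion of the hyperbolic cotangent gives, with symmetric summation,

$$
K(x):=e^{2i\theta(x)}=-\coth\frac{x+i\pi}4=-4\sum_{l\in\mathbb Z}\frac1{x-(4l-1)\pi i}.
$$

The numbers $|4l-1|$ run once through the positive odd integers. Put $G_l=(H-(4l-1)\pi i/\beta)^{-1}$, and let primes refer to a second oracle $U'$. The resolvent identity and (1) give

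$$
K(\beta H)-K(\beta H')=\frac4\beta\sum_lG_l(H-H')G_l',
\qquad
\frac4\beta\sum_l\operatorname{Tr}G_l^\dagger G_l=W_\beta.\tag{A1}
$$

Let $P_\pm$ be the eigenprojections of $Y$, and set

$$
u=I\otimes P_++K(\beta H)\otimes P_-,\qquad \zeta=u^{\otimes N}\xi .
$$

Since $u=e^{-i\theta(\beta H)\otimes Y}e^{i\theta(\beta H)}$, equation (7) shows that $\zeta$ equals (8) up to a phase. Define

$$
A=\frac2{\sqrt\beta}\bigoplus_{j,l}|0\rangle\otimes\big[(u^\dagger)^{\otimes(j-1)}\otimes G_l^\dagger P_-\otimes I^{\otimes(N-j)}\big]\zeta,
$$

$$
B=\frac2{\sqrt\beta}\bigoplus_{j,l}|0\rangle\otimes\big[I^{\otimes(j-1)}\otimes G_lP_-\otimes u^{\otimes(N-j)}\big]\xi .
$$

On summand $(j,l)$, let $U$ act on the auxiliary qubits and the orbital of particle $j$. This takes one query. In both $\xi$ and $\zeta$, each orbital register has reduced state $I/N$. Hence $\|A\|^2,\|B\|^2\le W_\beta$.

Telescope $u^{\otimes N}-u'^{\otimes N}$ and use (A1). With $a=UA$ and $L=I-UU'$, we obtain

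$$
1-\langle\zeta|\zeta'\rangle=\langle A|(U-U')|B'\rangle=\langle a|L|B'\rangle .
$$

Exchanging the two oracles and conjugating shows that this also equals $\langle B|L|a'\rangle$. Put

$$
v=\tfrac12(a+B)\oplus\tfrac12U(a-B),\qquad \|v\|^2\le W_\beta .
$$

Since $ULU'=-L$, expansion gives $\langle v|L|v'\rangle=1-\langle\zeta|\zeta'\rangle$. Equivalently,

$$
\langle\xi\oplus Uv\,|\,\xi\oplus U'v'\rangle=\langle\zeta\oplus v\,|\,\zeta'\oplus v'\rangle .
$$

The two families of vectors have the same Gram matrix. After enlarging the workspace, there is therefore a unitary $S$, independent of the oracle, with $S(\xi\oplus Uv)=\zeta\oplus v$.

Consider the vector $R^{-1/2}(\xi\oplus\dots\oplus\xi\oplus v)$, with $R$ summands equal to $\xi$. At step $i$, query the last summand, and apply $S$ to it together with summand $i$. After $R$ steps every $\xi$ has become $\zeta$, and $v$ is unchanged.

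The actual algorithm starts with zero in place of $v$. By unitarity, its output is within $2\|v\|/\sqrt R$ of $R^{-1/2}\sum_i|i\rangle\otimes\zeta$. The choice $R=\lceil4W/\delta^2\rceil$ gives error $\delta$. The conversion to $\sigma$ needs no queries. ∎

The workspace above is countably infinite. Since the set of oracles is compact, it can be truncated with arbitrarily small additional error.

*Proof of Theorem 2(b).* We use the adversary argument of [23]. Write the spectrum as $\{\pm e_j\}$ with $e_j\ge0$. For $s\in\{\pm1\}^{N/2}$, put

$$
H_s=\bigoplus_je_j(\sigma_x\cos\alpha+s_j\sigma_z\sin\alpha),
\qquad
U_s=H_s\otimes\sigma_z+\sqrt{1-H_s^2}\otimes\sigma_x .
$$

Each $U_s$ is a Hermitian block encoding of a Hamiltonian with the given spectrum. Since $H_s^2$ does not depend on $s$, flipping $s_j$ changes $U_s$ only on block $j$, by an operator of norm $2e_j\sin\alpha$.

The density on the first site of that block is

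$$
\tfrac12\big(1-s_j\tanh(\beta e_j/2)\sin\alpha\big).
$$

Consider a block with $e_j\ge1/\beta$, so that $\tanh(\beta e_j/2)>0.46$. Let $s'$ be $s$ with $s_j$ flipped.

For state preparation, take $\sin\alpha=1$. Measuring this site distinguishes $s$ from $s'$ with total variation distance at least $0.46-2\delta>1/4$. For density estimation, take $\sin\alpha=5\epsilon$. The two densities differ by more than $2\epsilon$, so the same conclusion holds. In either case, the purified final states have overlap at most $31/32$ in modulus.

Let $\psi_s^t$ be the state before query $t$, and let $\Pi_j$ project the queried orbital onto block $j$. The overlap is initially one, and query $t$ changes it by at most

$$
e_j\sin\alpha\,\big(\|\Pi_j\psi_s^t\|^2+\|\Pi_j\psi_{s'}^t\|^2\big).
$$

Summing over $t$ and averaging over $s$ gives

$$
\sum_t\mathbb E_s\|\Pi_j\psi_s^t\|^2\ge\frac1{64\,e_j\sin\alpha}.
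$$

Now sum over the blocks with $e_j\ge1/\beta$. The projections are orthogonal, so the left side is at most the number of queries. The right side is $W'/(128\sin\alpha)$. ∎
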